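# Max–min separability with a sublinear number of hyperplanes

Claude

*Autonomous unpublished manuscript*

We study how many hyperplanes are needed to separate two sets with $N$ points in total in $\mathbb R^n$ by a max–min of linear functions. The known bounds are a product $qd$ of numbers of clusters and, in general position, a bound of order $N/n$. Both are attained, but the extremal examples are unstable. We prove that any two sets in the unit ball, after a random perturbation of size $N^{-\alpha}$ with $\alpha<1$, are separable with $O(N/(n\log N))$ hyperplanes. The order of this bound, its constant for $\alpha=0$, and the critical exponent $\alpha=1$ are best possible. For samples from two overlapping densities, $qd$ can be replaced by $(n+3+o(1))\min\{q,d\}$.

*Keywords:* Classification; Max–min separability; Smoothed analysis; Entropy

## 1. Introduction

Piecewise linear classifiers are applied when one hyperplane does not separate the training sets. The cost of training and evaluating such a classifier depends on the number of its hyperplanes, so it is important to know how large this number must be.

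Let $A,B\subset\mathbb R^n$ be disjoint sets of $m$ and $p$ points, and let $N=m+p$. Extending the polyhedral separability of ref. [2], Bagirov [1] proved that such sets can always be separated by a max–min of linear functions. He showed that $qd$ hyperplanes suffice if $A$ and $B$ split into $q$ and $d$ parts and parts of different classes have disjoint convex hulls. He left open the estimation of the number actually needed. Incremental algorithms for this task are developed in ref. [3], and related minimization problems are NP-hard [4]. The product bound also underlies recent Radon-type theorems for unions of convex sets [5,6].

A second kind of bound is available in general position. Baum [7] encloses $n$ points of $B$ at a time in a thin slab, which gives $2\lceil p/n\rceil$ hyperplanes. The order is optimal, since $N$ alternately labelled points on the moment curve require $(N-1)/n$ hyperplanes. Related linear bounds in the plane can be found in ref. [8].

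Counting arguments leave room for a further factor $\log N$ (see [9]). This gain is known on specially constructed point sets in dimension at least four [10]. Deep networks can memorize data with fewer units [11], but they are not max–min functions.

In this article we show that the logarithmic gain is available for every pair of sets after a small random perturbation, in the sense of smoothed analysis [12]. The original points and their labels may be chosen by an adversary. The main result, Proposition 2, gives a separator with at most

$$\frac{(2+o(1))\,N}{(1-\alpha)(n-1)\log_2N}$$

hyperplanes for noise of size $N^{-\alpha}$, $0\le\alpha<1$. Such noise may be far smaller than the typical distance between the points. Some assumption of this kind is necessary: the bound $qd$ is attained in the worst case, and for $\alpha>1$ a linear number of hyperplanes may be needed.

We also treat samples from two overlapping densities. There we determine the least number of convex pieces asymptotically, in terms of the conditional entropy of the label. As a consequence, the product $qd$ is replaced by a multiple of $\min\{q,d\}$.

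The slabs in our proof go back to ref. [7]. We choose them first and deform the distribution of the data to fit them. The deformation is a measure-valued martingale, as in the localization schemes of ref. [13], and its effect is bounded by a second moment estimate in the spirit of soft covering [14]. In the lower bound, the use of a largest simplex to count convex subsets follows ref. [15].

Section 2 fixes notation. The bounds are stated in section 3. Section 4 introduces an error function, and section 5 estimates its minimum and proves the main result. Sampled datasets are studied in section 6, and open questions are collected in section 7.

## 2. Preliminaries

### 2.1 *Max–min separability*

Let $J_1,\dots,J_r$ be a partition of $\{1,\dots,l\}$ into nonempty groups. The function

$$\varphi(z)=\max_{1\le i\le r}\ \min_{j\in J_i}\{\langle x^j,z\rangle-y_j\}$$

is a *separator* if $\varphi<0$ on $A$ and $\varphi>0$ on $B$. As in ref. [1], each group has its own hyperplanes. We write $l(A,B)$ and $r(A,B)$ for the least possible values of $l$ and $r$.

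A separator amounts to a cover of $B$ by $r$ open convex polyhedra that miss $A$ and are described by $l$ inequalities in total. Indeed, such a cover gives $\varphi\le0$ on $A$, and a small constant can then be subtracted. Note also that every segment joining $A$ to $B$ meets one of the hyperplanes.

Proposition 4 of ref. [1] states that if

$$A=\bigcup_{i=1}^qA_i,\qquad B=\bigcup_{j=1}^dB_j,\qquad \operatorname{co}A_i\cap\operatorname{co}B_j=\emptyset\quad\text{for all }i,j,\tag{1}$$

then $l(A,B)\le qd$. Its proof also gives $r(A,B)\le d$ and $r(B,A)\le q$.

### 2.2 *Probabilistic inequalities*

Logarithms are natural, and $h(t)=-t\log t-(1-t)\log(1-t)$. 'With high probability' means with probability tending to one as $N\to\infty$. We use the following standard facts.

(P1) Suppose that a function $\Phi$ of $N$ independent variables changes by at most $\Lambda$ when one variable changes. Then $\operatorname{Var}\Phi\le N\Lambda^2$ and $\mathbb P(\Phi\ge\mathbb E\Phi+t)\le\exp(-2t^2/(N\Lambda^2))$ [16]. Changing the laws of the variables changes $\mathbb E\Phi$ by at most $\Lambda$ times the sum of the total variation distances.

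(P2) A sum of independent indicators, whose expected value is $k$, exceeds $(1+\varepsilon)k$ with probability at most $e^{-\varepsilon^2k/3}$, for $0<\varepsilon<1$ [16].

(P3) Suppose that a martingale has increments at most $a$ in absolute value and conditional variances with sum at most $V$. The probability that it ever falls by $t$ is at most $\exp(-t^2/(2V+2at/3))$ [17].

(P4) For a family of sets of fixed VC-dimension there is a constant $C$ such that, with high probability, $N$ independent samples meet every member of measure at least $C\log N/N$ [18].

## 3. Number of hyperplanes

We first check that condition (1) alone gives nothing better than $qd$. The example is similar to the scalloped polygon of ref. [6].

**PROPOSITION 1** *For all $n\ge2$ and $q,d\ge1$ there are sets satisfying (1) with $l(A,B)=qd$.*

*Proof* It is enough to work in a plane. Put $t_{ij}=i+j/(4d)$ and consider the affine functions

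$$\ell_{ij}(t)=t^2-(t-i)^2+\delta\big((t-t_{ij})^2-t^2\big).$$

For small $\delta>0$ their slopes are distinct, and near $t_{ij}$ we have $\ell_{i'j}<\ell_{ij}<\ell_{ij'}$ whenever $i'\ne i$ and $j'\ne j$. Choose $qd$ values of $t$ in this neighbourhood. For each of them put $(t,\ell_{ij}(t)-\tau)$ into $A_i$ and $(t,\ell_{ij}(t)+\tau)$ into $B_j$, where $\tau>0$. All of $A_i$ lies strictly below the graph of $\ell_{ij}$ and all of $B_j$ strictly above it, so (1) holds.

Suppose that fewer than $qd$ lines suffice for arbitrarily small $\tau$. By compactness, fewer than $qd$ lines contain all the chosen points $(t,\ell_{ij}(t))$. For each pair $(i,j)$, one of these lines contains two of the corresponding points and is therefore the graph of $\ell_{ij}$. This gives $qd$ distinct lines, a contradiction. ■

**DEFINITION 1** *Let $c_1,\dots,c_N$ be any points of the unit ball, and let $\gamma_i$ be the normal distribution with mean $c_i$ and covariance $\sigma^2I$. Let $z_1,\dots,z_N$ be independent, with laws $\mu_i\le D\gamma_i$. The pair $A=\{z_1,\dots,z_m\}$, $B=\{z_{m+1},\dots,z_N\}$ is called $(\sigma,D)$-perturbed.*

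*Remark 1* Gaussian noise added to an arbitrary labelled dataset corresponds to $D=1$. For fixed $n$, the definition also covers noise with any bounded density of bounded support, scaled by $\sigma$. With $\sigma=1$ it covers samples from such densities.

**PROPOSITION 2** *Fix $0\le\alpha<1$, $D\ge1$ and $\eta>0$. Let $N\to\infty$, $2\le n\le N^{o(1)}$ and $N^{-\alpha}\le\sigma\le1$, and put*

$$R=\frac{(h(p/N)+\eta)\,N}{(1-\alpha)(n-1)\log N}.$$

*For all large $N$, every $(\sigma,D)$-perturbed pair has a separator with at most $R$ groups and at most $2R$ hyperplanes, with probability at least $1-\exp(-N/(n\log N)^7)$.*

The proof occupies sections 4 and 5.

*Remark 2* The order of this bound is optimal for every $\alpha$. Half-spaces cut at most $2N^n$ subsets from $N$ points, so max–min functions with at most $l$ hyperplanes cut at most $(4N^n)^l$. If all $\mu_i$ coincide, then, given $A\cup B$, the set $B$ is a uniformly random $p$-subset. Hence, for $p/N$ bounded away from $0$ and $1$, we have $l(A,B)\ge(1-o(1))h(p/N)N/(n\log N)$ with high probability. Section 6 shows that for $\alpha=0$ and fixed $n$ the constant is optimal too.

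**PROPOSITION 3** *Fix $n\ge2$ and $\alpha>1$. There is $c>0$ such that, for every large even $N$ and suitable centres, Gaussian noise with $\sigma\le N^{-\alpha}$ gives $l(A,B)\ge cN$ with high probability.*

*Proof* Put $v=N^{-(1+\alpha)/2}$ and take $N/2$ independent uniform points in the unit ball. There is a family of $O(v^{-n})$ slabs of width $O(v)$ such that, within the ball, the $v$-neighbourhood of any hyperplane lies in one of them. The probability that one of these slabs contains $s$ of the points is $O(v^{-n}(Nv)^s)$, which tends to zero for a large constant $s$. Fix points for which this event does not occur.

Use each of them as the centre of one point of $A$ and one point of $B$. With high probability all points stay within distance $v$ of their centres. A hyperplane then meets fewer than $s$ of the $N/2$ segments joining points with a common centre. Thus $l(A,B)\ge N/(2s)$. ■

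## 4. Error function

In this section and the next we work under the assumptions of Proposition 2 and put

$$L=n\log N,\qquad \Theta=(1-\alpha)(n-1)\log N,\qquad \zeta=L^{-4}.$$

Thus $(1-\alpha)L/2\le\Theta\le L$ and $L=N^{o(1)}$.

A *slab* with direction $\theta$, $\|\theta\|=1$, is a set $\{x:s<\langle\theta,x\rangle<t\}$ of finite width $t-s$. A finite family $\mathcal S$ of slabs is *shallow* if no point with $\|x\|\le N$ belongs to more than $L^2$ of its members.

Let $\Omega=\mathbb R^n\cup\{*\}$, where $*$ stands for a deleted point. For $z\in\Omega^N$, let $\operatorname{err}(\mathcal S,z)$ count the indices $i\le m$ with $z_i\in\bigcup\mathcal S$ and the indices $i>m$ with $z_i\in\mathbb R^n\setminus\bigcup\mathcal S$. Define

$$\Phi(z)=\min_{\mathcal S\text{ shallow}}\big\{|\mathcal S|+2L^2\operatorname{err}(\mathcal S,z)\big\}.$$

Then $0\le\Phi\le2L^2N$, and (P1) applies with $\Lambda=2L^2$. The function $\Phi$ is measurable, because its level sets are semialgebraic once the deleted coordinates are fixed.

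**PROPOSITION 4** *If $z_1,\dots,z_N$ are distinct points of norm at most $N$, then there is a separator with at most $\Phi(z)$ groups and at most $2\Phi(z)$ hyperplanes.*

*Proof* Take an optimal family $\mathcal S$ and a direction $v$ on which the points have distinct projections. Enclose each uncovered point of $B$ in a thin slab with direction $v$ that contains no other point.

If a member of $\mathcal S$ contains $s\ge1$ points of $A$, remove from it the hyperplanes orthogonal to $v$ through these points. This leaves at most $s+1$ open polyhedra, with at most $4s+2$ inequalities in total, and no point of $B$ is lost.

Since $\mathcal S$ is shallow, we obtain at most $|\mathcal S|+L^2\operatorname{err}$ polyhedra and at most $2|\mathcal S|+4L^2\operatorname{err}$ inequalities. ■

## 5. Estimation of the error function

We now transform the law of the data, one slab at a time, into a law for which $\Phi$ is evidently small. We then show that the transformation hardly changes the expectation of $\Phi$.

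Fix $0<\varepsilon<1/4$ and let $N$ be large. The letters $c,C$ denote positive constants depending only on $\alpha,D,\varepsilon$. The letter $K$ denotes a quantity of the form $CL^C$, which may change from one occurrence to the next. In particular, $K=N^{o(1)}$. Put $M=m+\varepsilon N$ and $\Gamma=\sum_i\gamma_i$.

### 5.1 *Selection of the slabs*

The state of the procedure consists of the union $W$ of the slabs already chosen and of probability measures $Q_1,\dots,Q_N$ on $\Omega$. Initially $W=\emptyset$ and $Q_i=(1-\zeta)\mu_i+\zeta\delta_*$, where $\delta_*$ is the unit mass at $*$. For Borel sets $F\subset\mathbb R^n$ define

$$\rho(F)=\sum_{i\le m}Q_i(F\setminus W),\qquad \nu(F)=\sum_{i>m}Q_i(F\setminus W),\qquad U=\nu(\mathbb R^n).$$

One iteration consists of the following steps.

*Step 1.* If $Q_i(*)<\zeta/2$ for some $i$, stop with failure. Otherwise, if $U\le\zeta N$, stop.

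*Step 2.* Put

$$\lambda=\frac MU,\qquad b=\left\lceil\frac{(M+U)\log(1+\lambda)}{(1-\varepsilon)\Theta}\right\rceil,\qquad k=\frac{M+U}b.$$

*Step 3.* Choose a uniformly random direction $\theta$. Cut $\mathbb R^n$ by hyperplanes orthogonal to $\theta$ into $b$ parts of $\nu$-measure $U/b$, using the least quantiles. Call one of the $b-2$ resulting slabs *admissible* if

$$\rho(S)\le\frac Mb,\qquad \Gamma(S)\le\frac{16N}{\varepsilon b},\qquad \operatorname{width}S\le\frac{32L}{\varepsilon b}.\tag{2}$$

Choose $S$ uniformly among the admissible slabs, and put $E=S\setminus W$.

*Step 4.* Let $\pi(x)=\mathbb P(x\in S)$, the probability referring to Step 3 in the current state. Put

$$\xi(x)=\frac{\mathbf 1_S(x)-\pi(x)}{1-\pi(x)}\quad(x\in\mathbb R^n\setminus W),\qquad \xi(x)=0\quad(x\in W).$$

Let $\lambda_i=-1$ for $i\le m$ and $\lambda_i=\lambda$ for $i>m$. Define

$$u_i(x)=1+\lambda_i\xi(x)\quad(x\in\mathbb R^n),\qquad u_i(*)=1-\frac{\lambda_i}{Q_i(*)}\int_{\mathbb R^n}\xi\,dQ_i.$$

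Replace $Q_i$ by $Q_i^S=u_iQ_i$, and replace $W$ by $W\cup S$.

Whenever Step 2 is reached we have $\varepsilon\le\lambda\le2L^4$. Consequently,

$$\frac{cN}L\le b\le N,\qquad \frac{cL}{\log L}\le k\le CL,\qquad (1-2\varepsilon)\Theta\le k\log(1+\lambda)\le(1-\varepsilon)\Theta.\tag{3}$$

Write $e_i=Q_i(E)$.

**PROPOSITION 5** *The procedure is well defined and has at most $NL^4$ iterations. Throughout, $Q_i(W)=0$ for $i\le m$. In each iteration, $Q_i\le K\gamma_i$ on $\mathbb R^n\setminus W$, every direction has at least $\varepsilon b/4$ admissible slabs, and*

$$\mathbb P(x\in S\mid\theta)\le\frac4{\varepsilon b}\le\frac KN,\qquad e_i\le KN^{\alpha-1},\qquad \sum_ie_i\le k,\tag{4}$$

$$u_i=1+\lambda_i\ \text{ on }E,\qquad |u_i-1|\le K(e_i+1/N)\ \text{ on }\Omega\setminus E,\qquad \mathbb E u_i=1\ \text{ on }\Omega.\tag{5}$$

*Proof* We maintain by induction the bound

$$Q_i\le D(N/U)^{8/\varepsilon}\gamma_i\quad\text{on }\mathbb R^n\setminus W.\tag{6}$$

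It holds initially. While $U>\zeta N$, it gives $Q_i\le K\gamma_i$ on $\mathbb R^n\setminus W$. Hence

$$\nu\{|\langle\theta,x\rangle|\ge L\}\le KNe^{-(L-1)^2/2}<\zeta\le U/b.$$

The slabs of Step 3 therefore have total width at most $2L$. At most $bm/M\le(1-\varepsilon/2)b$ of them violate the first condition in (2), and at most $\varepsilon b/16$ violate each of the other two. At least $\varepsilon b/4$ remain.

The slabs with a given direction are disjoint, which proves the first part of (4). The second follows from $\gamma_i(S)\le\operatorname{width}S/\sigma$. The third follows from $\sum_ie_i=\rho(S)+\nu(S)$.

We have $\xi=1$ on $E$, $-K/N\le\xi\le0$ elsewhere, and $\mathbb E\xi=0$. Since $Q_i(*)\ge\zeta/2$, this proves (5). In particular $u_i\ge0$, and $\int u_i\,dQ_i=1$ by construction. For $i\le m$ the function $u_i$ vanishes on $E$.

On $\mathbb R^n\setminus(W\cup S)$ we have $u_i\le1$ for $i>m$, and $u_i=1/(1-\pi)\le e^{8/(\varepsilon b)}$ for $i\le m$. The new value of $U$ therefore satisfies

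$$U'\le U-U/b\le Ue^{-1/b},\tag{7}$$

and (6) is preserved. Finally, each iteration reduces $U$ by at least $U/b\ge\zeta$. ■

**PROPOSITION 6** *The expected number of slabs chosen is at most*

$$\frac{(1+\varepsilon)N}{(1-2\varepsilon)\Theta}\,h\Big(\frac p{(1+\varepsilon)N}\Big).\tag{8}$$

*With probability at least $1-1/N$, the procedure does not fail and the chosen family is shallow.*

*Proof* We have $U'=\int(1+\lambda\xi)\,d\nu-(1+\lambda)\nu(S)$, so $\mathbb EU'=U-k$. The function

$$\Psi(U)=\int_0^U\log(1+M/t)\,dt=(M+U)\,h\Big(\frac U{M+U}\Big)$$

is nonnegative, increasing and concave. By (3),

$$\mathbb E\Psi(U')\le\Psi(U)-k\log(1+\lambda)\le\Psi(U)-(1-2\varepsilon)\Theta.$$

Initially $U\le p$. Summing over the iterations gives (8).

By (5), the successive values of $Q_i(*)$ form a martingale. By (4) and (5), its increments are at most $KN^{\alpha-1}$ in absolute value. Since $\mathbb Ee_i\le K/N$, its conditional variances are at most $KN^{\alpha-2}$, and their sum is at most $KN^{\alpha-1}$. By (P3), the probability of failure is at most $N\exp(-N^{1-\alpha}/K)$.

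Every slab in Step 3 satisfies $\zeta\le\nu(S)\le KN\operatorname{width}S/\sigma$, so its width exceeds $N^{-2}$. A fixed set $Z$ of diameter at most $N^{-2}$ thus meets at most two slabs of each direction. It meets the chosen slab with conditional probability at most $8/(\varepsilon b)$.

By (7), the sum of $1/b$ over all iterations is at most $1+\log(1/\zeta)$. If $X$ is the number of chosen slabs meeting $Z$, then $\exp\big(X-(e-1)\sum8/(\varepsilon b)\big)$ evolves as a supermartingale. Hence $\mathbb Ee^X\le K$ and $\mathbb P(X>L^2)\le Ke^{-L^2}$. The ball of radius $N$ is covered by $e^{4L}$ such sets $Z$, and a union bound completes the proof. ■

### 5.2 *Effect of one iteration*

Let $Q=\prod_iQ_i$ and $Q^S=\prod_iQ_i^S$. These products have the same marginals after averaging over $S$. The next result shows that $\Phi$ is almost insensitive to the dependence created by the averaging.

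**PROPOSITION 7** *In each iteration,*

$$\Big|\mathbb E\int\Phi\,dQ^S-\int\Phi\,dQ\Big|\le L^{-6}.$$

*Proof* Scalar products and norms of functions are taken with respect to $Q$. Put $\Phi_0=\Phi-\int\Phi\,dQ$. By (P1), $\|\Phi_0\|_2\le K\sqrt N$.

*(i) Removal of the linear terms.* Given $S$, let $z$ have law $Q^S$ and let $T=T(z)=\{i:z_i\in E\}$. The events $i\in T$ are independent, with probabilities $t_i=(1+\lambda_i)e_i$, and $\sum_it_i=(1+\lambda)\nu(S)=k$.

Conditionally on $S$ and $T$, the density of $z$ with respect to $Q$ is $\prod_i(1+g_i(z_i))$, where

$$1+g_i=\frac{\mathbf 1_E}{e_i}\quad(i\in T),\qquad 1+g_i=\frac{u_i\mathbf 1_{\Omega\setminus E}}{1-t_i}\quad(i\notin T).$$

Here $\int g_i\,dQ_i=0$, and $\mathbb E_{S,T}\,g_i=0$ pointwise. By (4) and (5), for $i\notin T$ we have $|g_i|\le K(\mathbf 1_E+e_i+1/N)$. The case $i\in T$ contributes at most $(1+\lambda)(\mathbf 1_E+e_i)$ to $\mathbb E_T|g_i|$. Thus

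$$\mathbb E_T|g_i|\le K(\mathbf 1_E+e_i+1/N),\qquad \sum_i\|g_i\|_1\le2|T|+K.\tag{9}$$

Define

$$G_{S,T}=\prod_i(1+g_i)-1-\sum_ig_i=\sum_{|J|\ge2}\ \prod_{i\in J}g_i.$$

The difference to be estimated equals $\mathbb E_{S,T}\langle\Phi_0,G_{S,T}\rangle$.

*(ii) Large sets $T$.* By (P1) and (9), $|\langle\Phi_0,G_{S,T}\rangle|\le K(|T|+1)$. Put $k_+=(1+\varepsilon)k$. By the Cauchy–Schwarz inequality, (P2) and (3), the event $|T|>k_+$ contributes at most

$$Ke^{-\varepsilon^2k/6}\le Ke^{-cL/\log L}=o(L^{-6}).$$

The remaining contribution is $\langle\Phi_0,\mathbb E_SG_S\rangle$, where $G_S=\mathbb E_T[\mathbf 1_{|T|\le k_+}G_{S,T}]$. It suffices to prove that

$$\|\mathbb E_SG_S\|_2^2\le KN^{-1-\delta},\qquad \delta=\varepsilon^2(1-\alpha)/4,\tag{10}$$

because this contribution is then at most $KN^{-\delta/2}=o(L^{-6})$ in absolute value.

*(iii) The norm of $G_S$.* We have

$$G_S(z)=\mathbf 1_{|T(z)|\le k_+}\prod_iu_i(z_i)-\mathbb P(|T|\le k_+\mid S)-\sum_i\mathbb E_T[\mathbf 1_{|T|\le k_+}g_i].$$

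The terms of the last sum are orthogonal, so by (4) and (9) its squared norm is at most $K$.

In the square of the first term, bound the indicator by $(1+\lambda)^{k_+-|T(z)|}$. The squared norm of this term is then at most

$$(1+\lambda)^{k_+}\prod_i\Big(t_i+\int_{\Omega\setminus E}u_i^2\,dQ_i\Big).$$

Writing $u_i^2=2u_i-1+(u_i-1)^2$ and using (5), we bound the $i$th factor by

$$t_i+2(1-t_i)-(1-e_i)+K(e_i+1/N)^2=1-\lambda_ie_i+K(e_i+1/N)^2.$$

By (2), $\sum_i\lambda_ie_i=M/b-\rho(S)\ge0$. By (4), $K\sum_i(e_i+1/N)^2=o(1)$. The product is therefore at most $2$, and (3) gives

$$\|G_S\|_2^2\le Ke^{(1-\varepsilon^2)\Theta}.\tag{11}$$

*(iv) Two independent slabs.* Let $(S',T')$ be an independent copy of $(S,T)$, and mark the associated objects by primes. Orthogonality gives

$$\langle G_{S,T},G_{S',T'}\rangle=\sum_{|J|\ge2}\ \prod_{i\in J}\langle g_i,g_i'\rangle.$$

Take absolute values and average over $T,T'$. The function $g_i$ depends on $T$ only through the event $i\in T$, so the averages factorize. We obtain

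$$|\langle G_S,G_{S'}\rangle|\le e^Y-1-Y,\qquad Y=\sum_i\mathbb E_{T,T'}|\langle g_i,g_i'\rangle|.\tag{12}$$

By (9) and (4),

$$Y\le K\Big(\sum_iQ_i(E\cap E')+\sum_ie_ie_i'+\frac1N\Big).\tag{13}$$

The first inequality in (4), applied to $S'$, now yields

$$\mathbb E[Y\mid S,\theta']\le K/N.\tag{14}$$

Let $\vartheta$ be the angle between $\theta$ and $\theta'$. Under $\gamma_i$, and given $\langle\theta,x\rangle$, the variable $\langle\theta',x\rangle$ is normal with standard deviation $\sigma\sin\vartheta$. Hence

$$\Gamma(S\cap S')\le\Gamma(S)\,\frac{\operatorname{width}S'}{\sigma\sin\vartheta}.$$

Together with (2), (4) and (13), this gives

$$Y\le KN^{\alpha-1}/\sin\vartheta.\tag{15}$$

The left side of (10) is $\mathbb E\langle G_S,G_{S'}\rangle$. If $Y\le N^{-\delta}$, the bound (12) is at most $N^{-\delta}Y$. By (14), such pairs contribute at most $KN^{-1-\delta}$.

If $Y>N^{-\delta}$, then (15) forces $\sin\vartheta\le s:=N^{\alpha-1+2\delta}$. The variable $\sin^2\vartheta$ has the beta distribution with parameters $((n-1)/2,1/2)$, which stochastically dominates the one with parameters $((n-1)/2,1)$. Therefore

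$$\mathbb P(\sin\vartheta\le s\mid S)\le s^{n-1}=e^{-\Theta}N^{2\delta(n-1)}.$$

Given $S$ and $\theta'$, the event $Y>N^{-\delta}$ has probability at most $KN^{\delta-1}$, by (14). Using (11) and $e^{-\varepsilon^2\Theta}=N^{-4\delta(n-1)}$, we see that these pairs contribute at most

$$KN^{-4\delta(n-1)}N^{2\delta(n-1)}N^{\delta-1}\le KN^{-1-\delta}.$$

This proves (10). ■

### 5.3 *Proof of Proposition 2*

Suppose that the procedure does not fail and the chosen family $\mathcal S$ is shallow. Under the final product measure, no point with $i\le m$ lies in $W$. The expected number of points with $i>m$ in $\mathbb R^n\setminus W$ is $U\le\zeta N$. The integral of $\Phi$ is therefore at most $|\mathcal S|+2N/L^2$.

The opposite event has probability at most $1/N$, by Proposition 6, and on it we use $\Phi\le2L^2N$.

By Propositions 5 and 7, all iterations together change the expected integral of $\Phi$ by at most $N/L^2$. By (P1), replacing the initial measures $Q_i$ by $\mu_i$ changes it by at most $2N/L^2$. Thus, for the actual data, $\mathbb E\Phi(z)$ exceeds (8) by at most $O(N/L^2)$.

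Since $h$ is uniformly continuous, a sufficiently small choice of $\varepsilon$ gives

$$\mathbb E\Phi(z)\le(h(p/N)+\eta/2)N/\Theta.$$

By (P1), $\Phi(z)\le R$ except with probability $\exp(-\eta^2N/(8L^6))$. The points are almost surely distinct, and they have norm at most $N$ except with probability $NDe^{-N^2/4}$. Proposition 4 completes the proof. ■

## 6. Sampled datasets

Now let $n\ge2$ be fixed. Let $f_A,f_B\ge0$ be continuous almost everywhere, with positive integrals. Assume that $f=f_A+f_B$ is a probability density and that $f(z)\le Ce^{-c\|z\|^2}$ for some $C,c>0$. Gaussian mixtures and uniform distributions on convex bodies are examples.

Draw $N$ independent points from $f$. Independently assign each point $z$ to $B$ with probability $\beta(z)=f_B(z)/f(z)$, and to $A$ otherwise. Put

$$\bar\beta=\int f_B,\qquad H=\int f\,h(\beta),\qquad R_N=\frac N{(n-1)\log N}.$$

The number $H$ is the conditional entropy of the label given the point.

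**PROPOSITION 8** *With high probability, $r(A,B)=(H+o(1))R_N$ and*

$$(2H-o(1))R_N\le l(A,B)\le\big(\min\{2h(\bar\beta),(n+3)H\}+o(1)\big)R_N.$$

*In particular, if $\beta$ is constant, then $l(A,B)=(2h(\beta)+o(1))R_N$.*

*Proof* *Upper bounds.* After scaling, and conditionally on the labels, the pair is $(1,D)$-perturbed for a constant $D$. Proposition 2 gives the bound with $2h(\bar\beta)$.

Fix $\varepsilon>0$. A fine triangulation of a large cube gives disjoint open simplices $\Delta_j$ with $f$-masses $w_j$ such that

$$\sum_jw_j\ge1-\varepsilon,\qquad \sum_jw_jh(\beta_j)\le H+\varepsilon.$$

Here $\beta_j$ is the mean of $\beta$ on $\Delta_j$ with respect to $f$. Such a triangulation exists because these means approximate $\beta$ in $L^1(f)$.

Condition on the labels and on the simplex containing each point. Apply Proposition 2 to the points in each $\Delta_j$ with $w_j>0$, and intersect the resulting polyhedra with $\Delta_j$. This adds $n+1$ inequalities per group. Altogether we use at most $(H+\varepsilon+o(1))R_N$ groups and $n+3$ times that number of hyperplanes.

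At most $(\varepsilon+o(1))N$ points of $B$ remain. Separate them from all of $A$ by another application of Proposition 2. The cost, divided by $R_N$, tends to zero with $\varepsilon$.

*Lower bounds.* Assume that $H>0$, and fix a small $\varepsilon>0$. By continuity almost everywhere, there is a compact set $F$ such that $H_F=\int_Ff\,h(\beta)\ge H-\varepsilon$ and $f_A$ is bounded away from zero on a neighbourhood of $F$. Let $X$ be the set of sample points in $F$.

Every half-space meeting $F$ has $f_A$-mass at least a positive constant. Every simplex with vertices in $F$ has $f_A$-mass at least a constant times its volume, as one sees by shrinking it towards a vertex in a fixed ratio. By (P4), with high probability:

(a) every half-space meeting $F$ contains a point of $A$;

(b) every simplex with vertices in $F$ that misses $A$ has volume at most $v=C_1\log N/N$, for a suitable constant $C_1$.

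Let $\mathcal T$ consist of the subsets of $X$ with at most $n$ points, together with the sets $T=X\cap\operatorname{co}T$ that span no simplex of volume greater than $v$. This family does not depend on the labels. By (b), it contains $P\cap X$ for every convex set $P$ that misses $A$. We claim that, with high probability,

$$|\mathcal T|\le N^{n+\varepsilon}.\tag{16}$$

Consider $n+1$ sample points $x_0,\dots,x_n$. The volume of their simplex is $1/n!$ times the product of the distances from $x_j$ to the affine hull of its predecessors. On $F$, each distance has a bounded conditional moment of order $-(1-\varepsilon/3)$. Hence the probability that the points lie in $F$ and span volume at most $v$ is $O(v^{1-\varepsilon/3})$.

Condition on such points. If they span a largest simplex of $T$, then $T$ lies in the parallelepiped

$$\Pi=\Big\{x_0+\sum_jt_j(x_j-x_0):|t_j|\le1\Big\},$$

whose volume is at most $2^nn!\,v$. Divide $\Pi$ into $s^n$ congruent cells. Each cell is inside $\operatorname{co}T$, outside it, or mixed. By convexity, only $O(s^{n-1})$ cells are mixed. The set $T$ is determined by this classification and by a subset of the sample points in the mixed cells.

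For a fixed classification, the mixed cells have $f$-mass at most $C_2\log N/(sN)$, with $C_2$ independent of $s$. The expected number of subsets is therefore at most $2^{n+1}N^{C_2/s}$. There are at most $3^{s^n}$ classifications. Choosing a constant $s\ge3C_2/\varepsilon$, we obtain

$$\mathbb E|\mathcal T|=O\big(N^n+N^{n+1}v^{1-\varepsilon/3}N^{\varepsilon/3}\big)\le N^{n+2\varepsilon/3+o(1)}.$$

Markov's inequality proves (16).

Put $r_0=\lfloor(H_F-\varepsilon)N/((n-1+\varepsilon)\log N)\rfloor$. By (16), the number of unions of at most $r_0$ members of $\mathcal T$ is at most

$$(eN^{n+\varepsilon}/r_0)^{r_0}=\exp\big((H_F-\varepsilon+o(1))N\big).$$

By the law of large numbers, with high probability the observed labelling of $X$ has conditional probability $\exp(-(H_F+o(1))N)$ given the positions. Consequently, with high probability $B\cap X$ is not one of these unions.

Every separator then has more than $r_0$ polyhedra meeting $F$. By (a), each of them needs at least two inequalities. Letting $\varepsilon\to0$ gives both lower bounds. ■

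**COROLLARY 1** *Assume that $H>0$. With high probability, every decomposition (1) of the sample satisfies*

$$l(A,B)\le(n+3+o(1))\min\{q,d\},\qquad qd\ge(H^2-o(1))R_N^2.$$

*If $\beta$ is constant, the factor $n+3$ can be replaced by $2$.*

*Proof* We have $d\ge r(A,B)$ and $q\ge r(B,A)$, and $H$ is symmetric in the two classes. Proposition 8 gives $\min\{q,d\}\ge(H-o(1))R_N$. It remains to compare this with the upper bound for $l(A,B)$. ■

*Remark 3* For such data, the number of hyperplanes needed is thus at most a constant times the square root of the best bound obtainable from (1).

## 7. Conclusions

The bound $qd$, and the linear bound in general position, describe the worst case of max–min separation. After a random perturbation of size $N^{-\alpha}$ with $\alpha<1$, any two sets need only $O(N/(n\log N))$ hyperplanes, and this fails for $\alpha>1$. For sampled data, the conditional entropy of the label determines the least number of groups asymptotically. It also determines the least number of hyperplanes up to a factor $(n+3)/2$.

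Several questions remain open. The labels in Proposition 2 are fixed before the perturbation, and we do not know whether the same bound holds for all labellings simultaneously. We have not determined the best constant for $0<\alpha<1$, or the exact asymptotics of $l(A,B)$ for nonconstant $\beta$. Finally, the proof establishes existence only, and an efficient algorithm attaining the bound would be of interest.
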